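# Direct estimation of the index in a single-index model: the exact rate for a deterministic design

Claude

*Autonomous unpublished manuscript*

**Keywords:** single-index model, deterministic design, direct estimation, local minimax rate, partial splines, regular grid.

**AMS Subject Classification.** Primary 62G05; Secondary 62C20, 62G20.

## Abstract

We determine how accurately the index of a single-index model can be estimated from a given deterministic design. For links with derivative bounded away from zero, an explicit quadratic form gives the local minimax rate, up to constants, for every design, direction and sample size. For general links, a direct iterative procedure attains the same bound, computed on the observations where the link is not flat. It requires regularity of the design at one fixed scale only. As an application we settle the case of the regular grid. For links of smoothness $s$, uniform $\sqrt n$-consistency is possible if and only if $d\le 2s$. For $d>2s$, the directions where it fails are described by a Diophantine condition and form a set of Hausdorff dimension $d-2s$.

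## 1 Introduction

Consider the observations
$$Y_i=f(X_i)+\varepsilon_i,\qquad f(x)=g(x^T\theta^*),\qquad i=1,\dots,n. \tag{1.1}$$
The $X_i$ are nonrandom points of the unit ball of $\mathbb R^d$, $d\ge2$, and the $\varepsilon_i$ are random errors. The link $g$ and the unit vector $\theta^*$ are unknown. We wish to recover $\theta^*$. Its sign cannot be identified, so the loss is $\Delta(\theta,\theta')=\min_\pm|\theta\pm\theta'|$.

Most of the literature treats independent random regressors. In that setting $\sqrt n$-consistency, and often efficiency, is known for semiparametric least squares and its relatives (Ichimura, 1993; Härdle et al., 1993; Xia, 2006; Kuchibhotla and Patra, 2020). Average derivatives (Powell et al., 1989), conditional regression (Lanteri et al., 2022) and smoothed gradients (Yuan et al., 2023) avoid nonconvex optimization. Xu et al. (2026) study efficiency under a Gaussian design. These results rest on assumptions about the law of the regressors.

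The closest work is that of Hristache, Juditsky and Spokoiny (2001), called HJS below. For a deterministic design they improve the average derivative estimate iteratively and obtain an error of order $z/\sqrt n$ with probability at least $1-e^{-z^2/2}-3\log n/n$. They assume a bounded $g''$, a nonzero average derivative, and nondegeneracy of the design in a family of windows whose thickness decreases to about $n^{-1/3}$. The multi-index extensions of Hristache, Juditsky, Polzehl and Spokoiny (2001) and Dalalyan et al. (2008) relax the second condition and keep the third. HJS observe that the third condition can fail for a regular grid when $d>4$, and also near the boundary. These papers do not say what accuracy is possible in that case.

We answer this question and replace the sufficient condition by the exact rate.

* A direct procedure, made of $O(\log n)$ linear fits, has an error bounded by an explicit function $\omega$ of the design and the direction (Theorem 1). No condition on thin windows is needed. The rate of HJS follows as a special case (Corollary 1).
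* For every design and direction, $\omega$ is a local minimax lower bound (Theorem 2). When $g'$ is bounded away from zero, it is attained with no assumption at all on the design (Theorem 3).
* Every quasi-uniform design permits the rate $n^{-1/2}$ outside a set of directions of measure $O(n^{-1+1/(2s)})$, where $s$ is the smoothness of $g$ (Theorem 4). This is sharp for the grid, where we also identify the exceptional directions (Theorem 5).

Section 2 presents the procedure and Section 3 its properties. Section 4 deals with computation and with regular designs. Section 5 contains the proofs.

## 2 Algorithm description

Fix an integer $s\ge2$; the setting of HJS corresponds to $s=2$. For $r>0$ and $u:\mathbb R\to\mathbb R$ with $s$ weak derivatives, put
$$[u]_r^2=\sum_{k=1}^s r^{2k-3}\int|u^{(k)}|^2,\qquad [u]=[u]_1 .$$
The inequality $\|w\|_\infty^2\le\|w\|_2\|w'\|_2$ and the Cauchy–Schwarz inequality give
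$$\|u'\|_\infty\le[u]_r,\qquad |u'(t)-u'(t')|\le[u]\,|t-t'|^{1/2}. \tag{2.1}$$

### 2.1 The idea

Suppose that, on the design, $x^Tv$ is close to a small smooth function $u$ of $x^T\theta$. Then $x^T(\theta+v)$ is close to $H(x^T\theta)$ with $H=\mathrm{id}+u$. The link can absorb $H$, so $\theta$ and $\theta+v$ are hard to distinguish. For $S\subset\{1,\dots,n\}$ and $\lambda>0$ we therefore define the quadratic form
$$\|v\|_{\theta,S,\lambda}^2=\min_u\Big\{\sum_{i\in S}\big(X_i^Tv-u(X_i^T\theta)\big)^2+\lambda^2[u]^2\Big\}+\lambda^2|v|^2 \tag{2.2}$$
and the number
$$\omega_\lambda(\theta,S)=\max\{|v|:\ v\perp\theta,\ \|v\|_{\theta,S,\lambda}\le\lambda\}. \tag{2.3}$$
We omit $S$ when it contains all indices. Directly from the definitions,
$$\lambda/\sqrt{n+\lambda^2}\le\omega_\lambda\le1,\qquad \omega_\lambda\le\omega_{z\lambda}\le z\,\omega_\lambda\quad(z\ge1). \tag{2.4}$$

Now take a slab in which the index varies little and $g'$ is close to some $a\ne0$. There
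$$Y_i/a=X_i^T\theta^*+\phi(X_i^T\theta^*)+\varepsilon_i/a,$$
where $\phi$ has a small seminorm. We put the current estimate in the argument of $\phi$ and fit this partially linear model with penalty $\lambda$.

The key fact is that the current error needs to be only a small multiple of $\lambda$ in a norm of the type (2.2). The fit then halves the bound on the error, so we may halve $\lambda$ and repeat. We start at $\lambda=\sqrt n$, where constant accuracy is enough, and continue until $\lambda$ reaches the noise level.

### 2.2 Estimation procedure

The procedure uses small constants $r$ and $\kappa$, specified in Section 5. It also uses the bounds $L,G$ and the weights $p_{il}$ of Section 3, and a threshold $\nu\in[1,n]$ whose default value is $1$. For $W\subset\{1,\dots,n\}$ define a sum of local gradient estimates:
$$b(W)=\sum_{i\in W}V_i^{-1}\sum_lp_{il}(X_l-X_i)(Y_l-Y_i),\qquad V_i=\sum_lp_{il}(X_l-X_i)(X_l-X_i)^T .$$

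The initialization produces groups $W_j\subset\{1,\dots,n\}$ and slopes $a_j$, for $j\in\mathcal J$. We stack the groups: for each pair $(j,i)$ with $i\in W_j$, the matrix $\mathbf X$ has a row $X_i^T$ and the vector $y$ has an entry $Y_i/a_j$. For a family $u=(u_j)$, let $u(\mathbf X\beta)$ have entries $u_j(X_i^T\beta)$, and let $[u]_r^2=\sum_j[u_j]_r^2$. Put
$$|w|_{\beta,\lambda}^2=\min_u\big\{|w-u(\mathbf X\beta)|^2+\lambda^2[u]_r^2\big\}=w^TQ_{\beta,\lambda}w,$$
$$A_{\beta,\lambda}=\mathbf X^TQ_{\beta,\lambda}\mathbf X+\lambda^2I,\qquad N_{\beta,\lambda}(v)=(v^TA_{\beta,\lambda}v)^{1/2}.$$

**Algorithm 1.**

1. *Initial direction.* Fix a partition of the unit ball into finitely many cells of diameter at most $r$. Take the cell whose index set $W$ maximizes $|b(W)|$. Round $b(W)/|b(W)|$ to the nearest point $\theta_0$ of $(r/\sqrt d)\mathbb Z^d$. If $b(W)=0$, round any unit vector.
2. *Slabs.* For $j\in\mathbb Z$ let $W_j=\{i:|X_i^T\theta_0-jr|\le3r\}$. If $|W_j|\ge\nu$, round $\theta_0^Tb(W_j)/|W_j|$ to the nearest multiple $a_j$ of $r$, and put $j$ in $\mathcal J$ when $G/2\le|a_j|\le2L$. Set $k=0$, $\beta_0=\theta_0$ and $\lambda_0=\sqrt n$.
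3. *Fit.* If $\lambda_k<2/n$, go to Step 5. Otherwise compute
$$\beta=A_{\beta_k,\lambda_k}^{-1}\big(\mathbf X^TQ_{\beta_k,\lambda_k}\,y+\lambda_k^2\theta_0\big). \tag{2.5}$$
4. *Check.* If $N_{\beta_l,\lambda_l}(\beta-\beta_l)\le4\kappa\lambda_l$ for all $l\le k$, set $\beta_{k+1}=\beta$ and $\lambda_{k+1}=\lambda_k/2$, increase $k$ by one, and return to Step 3.
5. *Output.* Set $\widehat\beta=\beta_k$ and $\widehat\theta=\widehat\beta/|\widehat\beta|$, or any unit vector if $\widehat\beta=0$.

## 3 Main result

Write $t_i=X_i^T\theta^*$. We denote by $v_\perp$ the component of $v$ orthogonal to the index under consideration.

**Assumption 1.** For some $\sigma\ge1/n$ and all $w\in\mathbb R^n$, $\mathbf E\exp(w^T\varepsilon)\le\exp(\sigma^2|w|^2/2)$.

**Assumption 2.** $[g]\le L$.

**Assumption 3.** $n^{-1}\sum_i|g'(t_i)|\ge2G>0$.

Thus the errors may be dependent and heteroscedastic, and the average derivative may vanish. For $s=2$, $g''$ may be unbounded. The last assumption is used only in Steps 1 and 2.

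**Assumption 4.** The nonrandom weights $p_{il}\ge0$ vanish when $|X_l-X_i|>h$, and for all $i$ and $l$
$$\sum_lp_{il}=1,\qquad\sum_ip_{il}\le C_N,\qquad V_i\succeq h^2I/C_V .$$

The bandwidth $h$ may be a constant, in which case the fine structure of the design is unrestricted. Define
$$S_\nu=\big\{i:\ |g'(t_i)|\ge G,\ \ \#\{l:|t_l-t_i|\le r\}\ge\nu\big\}.$$
For $\nu=1$ the second requirement is void.

**Theorem 1.** *There are positive constants $h_*,c,C$, depending only on $d,s,L,G,C_V,C_N$, with the following property. Let Assumptions 1–4 hold with $h\le h_*$, and let $z\ge1$ and $\lambda=\sigma z$. Then, with probability at least $1-e^{-z^2/2}$,*
$$\|\widehat\theta_\perp\|_{\theta^*,S_\nu,\lambda}\le C_h\lambda,\qquad\text{and hence}\qquad\Delta(\widehat\theta,\theta^*)\le\sqrt2\,C_h\,\omega_\lambda(\theta^*,S_\nu),$$
*where $C_h=C/h$. If $\lambda\le ch\sqrt\nu$, one can take $C_h=C$.*

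The estimate depends on neither $\sigma$ nor $z$. The next result shows that directions inside a small multiple of the ellipsoid $\|v\|_{\theta,\lambda}\le\lambda$ cannot be distinguished.

**Theorem 2.** *Let the errors be independent $\mathcal N(0,\sigma^2)$, let $[g]\le L$, and let $\epsilon>0$. There is $c=c(s,L,\epsilon)>0$ such that the following holds for every design, every unit vector $\theta$ and every $\lambda=\sigma z$ with $z\ge1$. If $v\perp\theta$ and $\|v\|_{\theta,\lambda}\le c\lambda$, there is a model with index $\theta'=(\theta+v)/|\theta+v|$ and a link $\tilde g$ such that:*

* *$[\tilde g]\le(1+\epsilon)[g]$, and the gradients of the regression functions of $(\theta,g)$ and $(\theta',\tilde g)$ differ by at most $\epsilon$ on the unit ball;*
* *the Kullback divergence between the two models is at most $z^2/2$;*
* *$\omega_\lambda(\theta')$ and $\omega_\lambda(\theta)$ agree up to a factor depending only on $s$.*

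*For a suitable such $v$, every estimate has loss at least $c\,\omega_\lambda(\theta)/4$ with probability at least $e^{-z^2/2}/4$ under one of the two models.*

If $g'\ge G$ on $[-1,1]$, then $S_1$ contains all indices, and for fixed $h$ the two theorems match. In this case Assumption 4 can be removed altogether, at the price of an exhaustive search.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $g'\ge G$ on $[-1,1]$. For every design there is an estimate $\tilde\theta$, depending on $s,\sigma,L,G$, such that for all $z\ge1$*
$$\mathbf P\big(\|\tilde\theta_\perp\|_{\theta^*,\sigma z}>C\sigma z\big)\le e^{-z^2/2},\qquad C=C(d,s,L,G).$$
*In particular, $\mathbf E\,\Delta(\tilde\theta,\theta^*)\le C'\omega_\sigma(\theta^*)$.*

So for these links $\omega_\sigma(\theta)$ is the local minimax rate for every design, including designs with discrete or functionally dependent regressors. For fixed $\sigma$, $\sqrt n$-consistency in this local sense is possible if and only if the form (2.2), with $\lambda=\sigma$, is at least $cn|v|^2$ on $\theta^\perp$.

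### 3.1 Comments

**The theorem of HJS.** Their conditions on a fixed link imply Assumptions 2 and 3 with $s=2$, once $g$ is modified outside the range of the index. Their proof uses Gaussian errors. After their cube is scaled into the unit ball, items 1 and 2 of their Assumption 5, taken at the true direction, contain the following two conditions.

(a) Assumption 4 holds with $h=h_0\asymp(\log n/n)^{1/\max(4,d)}$.

(b) Let $K\le1$ be continuous and positive on $[0,1)$ and zero elsewhere. Put $\Lambda_\rho=I+\rho^{-1}\theta^*\theta^{*T}$. Let $p_{il}^\rho$ be proportional to $K(d|\Lambda_\rho(X_l-X_i)|^2)$, with row sums one. For all dyadic $\rho\in((\log n/n)^{1/3},h_0]$,
$$\sum_ip_{il}^\rho\le C,\qquad \sum_lp_{il}^\rho\{w^T(X_l-X_i)\}^2\ge c\,|\Lambda_\rho^{-1}w|^2\quad(w\in\mathbb R^d). \tag{3.1}$$

**Corollary 1.** *Let Assumptions 1–3 hold with fixed $\sigma$, together with (a) and (b). Take $\nu=Grn/(20L)$. Then for large $n$*
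$$\mathbf P\big(\Delta(\widehat\theta,\theta^*)>Cz/\sqrt n\big)\le e^{-z^2/2},\qquad1\le z\le cn^{1/4}.$$

**Origin of the tools.** The fit (2.5) is a partial spline (Heckman, 1986). Alternating between the index and a gradually changing smoothing parameter is the idea of HJS. The use of slowly varying local norms is modelled on path-following methods (Nesterov and Nemirovskii, 1994), and Step 4 is a version of the rule of Lepski (1990).

The number $\omega$ is a modulus of continuity in the sense of Donoho (1994); see Armstrong and Kolesár (2018) for fixed designs. That theory concerns convex models, and (1.1) is not convex. For finite unions of convex sets, Juditsky and Nemirovski (2020) obtain general bounds which are optimal up to a factor logarithmic in the number of sets. Our bounds have no such factor. Theorem 3 uses the testing construction of Le Cam (1973) and Birgé (2006), and Theorem 4 uses the Fourier approach to projections of Kaufman (1968).

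**Limitations.** We do not optimize constants and make no claim about efficiency. Algorithm 1 needs the bounds $L$ and $G$, which the procedure of HJS does not. If $g'$ vanishes somewhere, Theorem 1 uses $S_\nu$ while Theorem 2 uses all observations, and the two bounds can differ. The conclusions of Section 4.2 hold for both.

## 4 Implementation and regular designs

### 4.1 Computation

The matrix $Q_{\beta,\lambda}$ has one block for each slab. For $s=2$, let $\mathbf K$ be the matrix of the kernel $\frac12\int_0^t\int_0^{t'}e^{-|x-x'|/r}\,dx'dx$ at the points $X_i^T\beta$ of the slab. With $R=(I+\lambda^{-2}\mathbf K)^{-1}$, the block equals
$$R-R\mathbf 1\mathbf 1^TR/(\mathbf 1^TR\mathbf 1).$$
For other $s$ only the kernel changes. There are at most $\frac32\log_2n$ fits, and each requires only linear algebra.

### 4.2 Quasi-uniform designs and the grid

Fix a cube $\mathcal C$ inside the unit ball. A design in $\mathcal C$ is *quasi-uniform* if its points are at least $n^{-1/d}/C_U$ apart and every point of $\mathcal C$ is within $C_Un^{-1/d}$ of the design, for a fixed $C_U\ge1$.

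For any fixed small $h$ and large $n$, each $h$-ball centred in $\mathcal C$ then contains of order $nh^d$ design points. A fixed fraction of them lie at distance of order $h$ from any given hyperplane. Uniform weights on these balls therefore satisfy Assumption 4, including at the boundary, with $C_V$ and $C_N$ independent of $h$.

Fix $a>0$. Call $S$ *solid* if it contains the indices of all design points in some ball of radius $a$ inside $\mathcal C$. By Assumption 3 and (2.1), $S_1$ is solid when $a$ is small enough in terms of $L$, $G$ and $\mathcal C$. The following statements thus apply to both the upper and the lower bounds of Section 3. The sphere carries its uniform probability measure.

**Theorem 4.** *Take a quasi-uniform design with $n$ large, and let $\rho\in(0,1]$. There is a set $E_\rho$ of directions, of measure at most $C/(n\rho)$, such that*
$$\omega_\lambda(\theta,S)\le C\big(\lambda/\sqrt n+\rho^s\big)$$
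*for all $\theta\notin E_\rho$, all solid $S$ and all $\lambda>0$. The set $E_\rho$ is empty if $\rho\ge n^{-1/d}$.*

The choice $\rho=n^{-1/(2s)}$ gives the rate $n^{-1/2}$ outside a set of measure $O(n^{-1+1/(2s)})$.

**Theorem 5.** *Let the design be the grid $\mathcal C\cap m^{-1}\mathbb Z^d$, so that $n\asymp m^d$, and let $m\to\infty$. Fix $\sigma$ and write $\omega(\theta)=\omega_\sigma(\theta,S)$, where $S$ is any solid set.*

*(i) $\sup_\theta\omega(\theta)\asymp n^{-1/2}+n^{-s/d}$.*

*Suppose further that $d>2s$, and put $\tau=2s/(d-2s)$.*

*(ii) For a fixed $\theta$, we have $\omega(\theta)=O(n^{-1/2})$ if and only if*
$$\inf\big\{|q|^\tau|q_\perp|:\ q\in\mathbb Z^d,\ q_\perp\ne0\big\}>0,\qquad q_\perp=q-(q^T\theta)\theta. \tag{4.1}$$
*The directions which violate (4.1) form a set of Hausdorff dimension $d-2s$.*

*(iii) For each $T\ge1$ and large $m$, $\omega(\theta)\ge Tn^{-1/2}$ on a set of measure at least $c_Tn^{-1+1/(2s)}$.*

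For $s=2$ and $d\ge5$, the difficulty noticed by HJS is therefore intrinsic: the minimax rate on the grid is $n^{-2/d}$. Algorithm 1 attains this rate. It is also $\sqrt n$-consistent at every direction outside a set of dimension $d-4$. The coordinate axes, where their design condition fails, satisfy (4.1).

## 5 Proofs

The letters $c,C$ denote positive constants which may change from line to line and depend only on the parameters allowed in the statement being proved.

Both $|w|_{\beta,\lambda}$ and $N_{\beta,\lambda}(v)$ are nondecreasing in $\lambda$, and they become nonincreasing after division by $\lambda$. Also $0\preceq Q_{\beta,\lambda}\preceq I$. Since constants are not penalized, the residuals of a minimizing $u$ sum to zero in each group. With $r=1$ and a single group of all indices, $N_{\theta,\lambda}$ equals $\|\cdot\|_{\theta,\lambda}$.

**Lemma 1.** *Let $H=\mathrm{id}+u$ with $[u]_r\le R$ and $H'\ge1/R$. Then for every $\phi$*
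$$[\phi\circ H]_r\vee[\phi\circ H^{-1}]_r\le(1+C[u]_r)[\phi]_r,\qquad C=C(s,R).$$

*Proof.* The substitution $\phi\mapsto\phi(r\,\cdot)/r$ reduces the claim to $r=1$. As in (2.1), derivatives of orders $1,\dots,s-1$ are bounded uniformly by the seminorm.

Let $1\le j\le s$. By induction, $(\phi\circ H)^{(j)}$ equals $\phi^{(j)}(H)(H')^j$ plus a fixed linear combination of terms
$$\phi^{(k)}(H)\,(H')^p\,u^{(l_1)}\cdots u^{(l_m)},\qquad k,m\ge1,\quad l_i\ge2,\quad k+\sum_i(l_i-1)=j .$$
A change of variables bounds the $L^2$ norm of the leading term by $(1+C[u])\|\phi^{(j)}\|_2$. In each other term $k<s$, and at most one $l_i$ equals $s$. Bound a highest derivative of $u$ in $L^2$ and all other factors uniformly. This gives $C[u][\phi]$.

The function $(\phi\circ H^{-1})^{(j)}\circ H$ has the same expansion, with $\phi^{(k)}$ in place of $\phi^{(k)}(H)$ and with negative powers of $H'$. The same bounds apply. ∎

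**Lemma 2.** *(i) Suppose that $\mathbf X\beta'=H(\mathbf X\beta)+e$, and that for some $K\ge1$ we have $[\phi\circ H_j]_r\le K[\phi]_r$ for all $j$ and $\phi$. Then for all $w$*
$$|w|_{\beta,\lambda}\le(K+|e|/\lambda)\,|w|_{\beta',\lambda}.$$

*(ii) There is $C_s\ge2$, depending only on $s$, with the following property. If $\delta=N_{\beta,\lambda}(\beta'-\beta)/\lambda\le1/C_s$, then each of $|\cdot|_{\beta,\lambda}$ and $|\cdot|_{\beta',\lambda}$ is at most $1+C_s\delta$ times the other. The same holds for $N_{\beta,\lambda}$ and $N_{\beta',\lambda}$.*

*Proof.* (i) If $w=\phi(\mathbf X\beta')+e'$, then $w=(\phi\circ H)(\mathbf X\beta)+e'+e''$, where $|e''|\le[\phi]_r|e|$ by (2.1). Hence
$$|w|_{\beta,\lambda}\le\big(|e'|^2+\lambda^2K^2[\phi]_r^2\big)^{1/2}+|e|\,[\phi]_r .$$
Take for $\phi$ the minimizer defining $|w|_{\beta',\lambda}$.

(ii) By the definition of $\delta$, we have $\mathbf X\beta'=H(\mathbf X\beta)+e$ with $H_j=\mathrm{id}+u_j$, $[u]_r\le\delta$ and $|e|\le\delta\lambda$. Since $H_j'\ge1/2$, also $\mathbf X\beta=H^{-1}(\mathbf X\beta')+\tilde e$ with $|\tilde e|\le2\delta\lambda$. Apply Lemma 1 and part (i) in both directions. ∎

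From now on $\kappa=1/(36C_s)$.

### 5.1 Proof of Theorem 1

Call $(\theta_0,\mathcal J,(a_j)_{j\in\mathcal J})$ a *configuration*. Each index belongs to at most seven slabs, and there are at most $C/r$ nonempty slabs. The following proposition makes no assumption on the design. It is proved in Section 5.2.

**Proposition 1.** *Run Steps 3–5 with a nonrandom configuration. Suppose that $y=\mathbf X\theta^*+\eta+\xi$, where $\eta$ is nonrandom and $\mathbf E\exp(w^T\xi)\le\exp(\sigma_1^2|w|^2/2)$ for all $w$. There is $C=C(d,s)$ such that, if $x\ge1$, $\max(1/n,C\sigma_1x)\le\bar\lambda\le\sqrt n$ and*
$$|\eta|_{\theta^*,\bar\lambda}+\bar\lambda|\theta_0-\theta^*|\le\kappa\bar\lambda/16, \tag{5.1}$$
*then $N_{\theta^*,\bar\lambda}(\widehat\beta-\theta^*)\le\bar\lambda/2$ with probability at least $1-e^{-x^2}$.*

Choose $r=r(s,L,G)$ so small that
$$L\sqrt{8r}+(5+L)r\le G/2,\qquad\sqrt{C_1r}+r\le\kappa/32, \tag{5.2}$$
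where $C_1=C_1(s,L,G)$ is the constant in (5.5) below.

*Step 1: the initial direction.* Fix a set $W$. By (2.1), the Taylor remainder of $f$ over a distance $h$ is at most $Lh^{3/2}$. So each summand of $b(W)$ has bias at most $C_VL\sqrt h$.

The stochastic part of $b(W)$ has the form $\sum_lc_l\varepsilon_l$. Assumption 4 gives $|c_l|\le C_V(1+C_N)/h$ and $\sum_l|c_l|\le2C_V|W|/h$. Hence $\sum_l|c_l|^2\le C|W|/h^2$.

The cells, together with the slabs of all possible $\theta_0$, form a nonrandom family of bounded cardinality. With probability at least $1-\frac12e^{-z^2/2}$, all its members satisfy
$$\Big|b(W)-\theta^*\sum_{i\in W}g'(t_i)\Big|\le C_VL\sqrt h\,|W|+D\sqrt{|W|},\qquad D=C_0\lambda/h. \tag{5.3}$$
We work on this event.

Let $\epsilon\le r$ be a small constant, and choose $h_*\le1$ with $C_VL\sqrt{h_*}\le\epsilon$. In the last assertion of the theorem take $c=\epsilon/C_0$, so that its hypothesis reads $D\le\epsilon\sqrt\nu$. We may assume that $D\le\epsilon\sqrt n$. Otherwise the first assertion follows from the trivial bound $\|\widehat\theta_\perp\|_{\theta^*,S_\nu,\lambda}\le\sqrt{n+\lambda^2}$.

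Let $M_0$ be the number of cells. On each cell $g'(x^T\theta^*)$ oscillates by at most $L\sqrt r\le G$, so
$$\Big|\sum_Wg'(t_i)\Big|\ge\sum_W|g'(t_i)|-G|W|.$$
By Assumption 3, the left side is at least $Gn/M_0$ for some cell. The selected vector $b(W)$ therefore has length at least $(G/M_0-2\epsilon)n$, and it lies within $2\epsilon n$ of the line $\mathbb R\theta^*$. For small $\epsilon$, it follows that $\theta_0$ is within $r$ of $\theta^*$ or $-\theta^*$. Replacing $(\theta^*,g)$ by $(-\theta^*,g(-\,\cdot))$ if necessary, we have $|\theta_0-\theta^*|\le r$.

*Step 2: the slopes.* For $i\in W_j$ we have $|t_i-jr|\le4r$. Call a slab *heavy* if $D\le\epsilon\sqrt{|W_j|}$, and *light* otherwise. Let $n_0$ be the total size of the light slabs which have at least $\nu$ points. Then $\sqrt{n_0}\le C\lambda/h$, and $n_0=0$ under the hypothesis of the last assertion.

The mean of $g'(t_i)$ over $W_j$ equals $g'(\bar t_j)$ for some $\bar t_j$ with $|\bar t_j-jr|\le4r$. For a heavy slab with at least $\nu$ points, (5.3) gives
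$$|a_j-g'(\bar t_j)|\le(5+L)r. \tag{5.4}$$
By (5.2), such a slab belongs to $\mathcal J$ whenever it contains a point with $|g'(t_i)|\ge G$.

*Step 3: condition (5.1).* In Proposition 1 take
$$\eta_{(j,i)}=g(t_i)/a_j-t_i,\qquad\xi_{(j,i)}=\varepsilon_i/a_j,\qquad\sigma_1=6\sigma/G.$$
Let $\chi$ be a smooth function equal to one on $[-4,4]$ and supported in $[-5,5]$. For a heavy slab $j\in\mathcal J$ put
$$\phi_j'(t)=\big(g'(t)/a_j-1\big)\chi(t/r-j),$$
and choose the constant of integration so that $\phi_j(t_i)=\eta_{(j,i)}$ on $W_j$. Let $I_j=[jr-5r,jr+5r]$. Leibniz's rule, (5.4) and the Cauchy–Schwarz inequality give
$$[\phi_j]_r^2\le C\Big(\sup_{I_j}|g'-a_j|^2+r\sum_{k=2}^s\int_{I_j}|g^{(k)}|^2\Big)\le C\Big(r^2+r\sum_{k=2}^s\int_{I_j}|g^{(k)}|^2\Big),$$
with constants depending only on $s,L,G$.

On a light slab $j\in\mathcal J$, the entries $\eta_{(j,i)}$ have bounded oscillation, and we take $\phi_j$ constant and equal to one of them. Summing over the slabs, we obtain for every $\bar\lambda>0$
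$$|\eta|_{\theta^*,\bar\lambda}\le\bar\lambda\sqrt{C_1r}+C\sqrt{n_0}. \tag{5.5}$$

Put $\bar\lambda=C_2\lambda/h$ for the first assertion and $\bar\lambda=C_2\lambda$ for the last. If $C_2$ is large, (5.2) and (5.5) imply (5.1). We may assume $\bar\lambda\le\sqrt n$, since otherwise the trivial bound suffices.

The number $M$ of pairs consisting of a configuration and a sign of $\theta^*$ is bounded. Apply Proposition 1 with $x=z+\sqrt{\log 2M}$ to every such pair that satisfies (5.1); this is allowed for large $C_2$. A union bound shows that, with overall probability at least $1-e^{-z^2/2}$, both (5.3) holds and
$$N_{\theta^*,\bar\lambda}(v)\le\bar\lambda/2,\qquad v=\widehat\beta-\theta^*. \tag{5.6}$$

*Step 4: joining the slabs.* By (5.6), $|v|\le1/2$. The minimizing family $(u_j)$ has $[u]_r\le1/2$ and a residual sum of squares at most $\bar\lambda^2$. Its residuals sum to zero in each slab, so $|u_j(t)|\le C$ for $|t-jr|\le4r$. Put $u_j=0$ for $j\notin\mathcal J$.

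Take a smooth partition of unity $\psi_j(t)=\psi(t/r-j)$, with $\psi\ge0$ supported in $(-1,1)$. Then $U=\sum_j\psi_ju_j$ satisfies $[U]\le C$.

Suppose that $i\in S_\nu$ and $\psi_j(t_i)>0$. Then $W_j$ contains every $l$ with $|t_l-t_i|\le r$, so $|W_j|\ge\nu$. By Step 2, either $j\in\mathcal J$ or $W_j$ is counted in $n_0$. Jensen's inequality gives
$$\sum_{i\in S_\nu}\big(X_i^Tv-U(t_i)\big)^2\le\bar\lambda^2+n_0 .$$
Hence $\|v\|_{\theta^*,S_\nu,\lambda}\le C\bar\lambda$.

Taking in (2.2) a fixed smooth compactly supported $u$ equal to the identity on $[-1,1]$, we see that for every unit $\theta$ and every $S$
$$\|\theta\|_{\theta,S,\lambda}\le C\lambda. \tag{5.7}$$
Finally, $\widehat\theta_\perp=(v-(v^T\theta^*)\theta^*)/|\widehat\beta|$ with $|\widehat\beta|\ge1/2$, and $\Delta(\widehat\theta,\theta^*)\le\sqrt2|\widehat\theta_\perp|$. The theorem follows. ∎

### 5.2 Proof of Proposition 1

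Write $N_\lambda^*=N_{\theta^*,\lambda}$ and $\mathcal B_\lambda=\{\beta:N_\lambda^*(\beta-\theta^*)\le\kappa\lambda\}$. These sets increase with $\lambda$. By Lemma 2, the norms at $\beta\in\mathcal B_\lambda$ and at $\theta^*$ agree within a factor $2$.

**Lemma 3.** *Let $\zeta_\lambda=\sup_{\beta\in\mathcal B_\lambda}N_\lambda^*(A_{\beta,\lambda}^{-1}\mathbf X^TQ_{\beta,\lambda}\xi)$. Then for $x\ge1$*
$$\mathbf P(\zeta_\lambda>C\sigma_1x)\le2e^{-x^2},\qquad C=C(d,s).$$

*Proof.* Drop the subscript $\lambda$ and put $M_\beta=A_{\theta^*}^{1/2}A_\beta^{-1}\mathbf X^TQ_\beta$. Since $\|A_\beta^{-1/2}\mathbf X^TQ_\beta^{1/2}\|\le1$ and $\|Q_\beta\|\le1$, we have $\|M_\beta\|\le2$.

For $\beta,\beta'\in\mathcal B$ let $\delta=N_\beta(\beta'-\beta)/\lambda$, so that $\delta\le4\kappa$. Lemma 2 gives
$$Q_{\beta'}-Q_\beta=Q_\beta^{1/2}EQ_\beta^{1/2},\qquad A_{\beta'}^{-1}-A_\beta^{-1}=A_\beta^{-1/2}E'A_\beta^{-1/2},$$
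with $\|E\|,\|E'\|\le3C_s\delta$. Substitute these expressions in
$$M_{\beta'}-M_\beta=A_{\theta^*}^{1/2}(A_{\beta'}^{-1}-A_\beta^{-1})\mathbf X^TQ_{\beta'}+A_{\theta^*}^{1/2}A_\beta^{-1}\mathbf X^T(Q_{\beta'}-Q_\beta).$$
We obtain $\|M_{\beta'}-M_\beta\|\le CN^*(\beta'-\beta)/\lambda$.

Index the process $w^TM_\beta\xi$, $|w|\le1$, by the point $(w,A_{\theta^*}^{1/2}(\beta-\theta^*)/\lambda)$, which lies in the ball of radius $2$ in $\mathbb R^{2d}$. The process vanishes at $w=0$, and its increments are sub-Gaussian with parameter $C\sigma_1$ times the Euclidean distance. By Dudley's inequality in tail form (Vershynin, 2018, Theorem 8.1.6), the supremum of such a process is at most $C\sigma_1(\sqrt d+x)$ with probability at least $1-2e^{-x^2}$. ∎

Let $\lambda_k=2^{-k}\sqrt n$, and let $\bar k$ be the last $k$ with $\lambda_k\ge\bar\lambda$. Apply Lemma 3 at $\lambda_k$ with $2^{\bar k-k+1}x$ in place of $x$, and sum over $k$. If the constant in the proposition is large enough, then with probability at least $1-e^{-x^2}$
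$$\zeta_{\lambda_k}\le\kappa\lambda_k/4\qquad\text{for all }k\le\bar k .$$
Also, (5.1) remains true when $\bar\lambda$ is replaced by any larger number.

We show by induction that, on this event, the algorithm reaches every $k\le\bar k$ and $\beta_k\in\mathcal B_{\lambda_k}$. For $k=0$ we have $N_{\lambda_0}^*(\theta_0-\theta^*)\le\sqrt{8n}\,\kappa/16\le\kappa\lambda_0$.

Suppose the claim holds up to some $k<\bar k$. With $A$ and $Q$ taken at $(\beta_k,\lambda_k)$, the fit (2.5) satisfies
$$\beta-\theta^*=v+A^{-1}\mathbf X^TQ\xi,\qquad v=A^{-1}\big(\mathbf X^TQ\eta+\lambda_k^2(\theta_0-\theta^*)\big).$$
The pair $(Q^{1/2}\mathbf Xv,\lambda_kv)$ is an orthogonal projection of $(Q^{1/2}\eta,\lambda_k(\theta_0-\theta^*))$. By Lemma 2 and (5.1),
$$N_{\lambda_k}^*(v)\le2\big(|\eta|_{\beta_k,\lambda_k}+\lambda_k|\theta_0-\theta^*|\big)\le\kappa\lambda_k/4 .$$
Therefore
$$N_{\lambda_{k+1}}^*(\beta-\theta^*)\le N_{\lambda_k}^*(\beta-\theta^*)\le\kappa\lambda_k/2=\kappa\lambda_{k+1}.$$
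For each $l\le k$, both $\beta$ and $\beta_l$ now lie in $\mathcal B_{\lambda_l}$. Hence $N_{\beta_l,\lambda_l}(\beta-\beta_l)\le4\kappa\lambda_l$, and the check in Step 4 is passed. This completes the induction.

The output is either $\beta_{\bar k}$ or a later iterate which has passed the check against $\beta_{\bar k}$. In both cases
$$N_{\bar\lambda}^*(\widehat\beta-\theta^*)\le N_{\lambda_{\bar k}}^*(\widehat\beta-\theta^*)\le9\kappa\lambda_{\bar k}\le18\kappa\bar\lambda\le\bar\lambda/2.\qquad∎$$

### 5.3 Proofs of Theorems 2 and 3

In this section $\mathbf X$ is the ordinary design matrix, and we use Lemma 2 with one group and $r=1$.

**Lemma 4.** *Let $[g]\le L$, $|\theta|=1$ and $\|v\|_{\theta,\lambda}\le\delta\lambda$ with $\delta\le1/2$. Then there is a function $\bar g$ such that*
$$[\bar g]\le(1+C\delta)[g],\qquad\sup_{[-2,2]}|\bar g'-g'|\le CL\sqrt\delta,\qquad|\bar g(\mathbf X(\theta+v))-g(\mathbf X\theta)|\le2L\delta\lambda .$$

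*Proof.* The minimizer in (2.2) gives $\mathbf Xv=u(\mathbf X\theta)+e$ with $[u]\le\delta$, $|e|\le\delta\lambda$ and $|v|\le\delta$. The entries of $e$ sum to zero, so $|u|\le4\delta$ on $[-2,2]$. Put $H=\mathrm{id}+u$ and $\bar g=g\circ H^{-1}$.

The first bound is Lemma 1. The second follows from (2.1), because $|H'-1|\le\delta$ and $|H^{-1}(t)-t|\le8\delta$ on $[-2,2]$. The third holds because $\mathbf X(\theta+v)=H(\mathbf X\theta)+e$ and $|\bar g'|\le2L$. ∎

*Proof of Theorem 2.* Apply Lemma 4 with $\delta=c$, and put $\tilde g(t)=\bar g(|\theta+v|t)$. Since $|v|\le c$, the first property holds for small $c$. The divergence is at most $(2Lc\lambda)^2/(2\sigma^2)$, which is at most $z^2/2$ for small $c$.

By Lemma 2 and a dilation of the argument of $u$, the norms $\|\cdot\|_{\theta,\lambda}$ and $\|\cdot\|_{\theta',\lambda}$ are equivalent. By (5.7), the orthogonal projections between $\theta^\perp$ and $\theta'^\perp$ are bounded in these norms. They shrink Euclidean length by a factor of at most $2$. This proves the third property.

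Now choose $v$ with $|v|=c\,\omega_\lambda(\theta)$. Then $\Delta(\theta,\theta')\ge|v|/2$. Any test between two laws with divergence at most $\alpha$ errs with probability at least $e^{-\alpha}/4$ under one of them (Tsybakov, 2009, Theorem 2.2). Apply this to the test which chooses the direction nearer to the estimate. ∎

*Proof of Theorem 3.* Consider the convex sets
$$\mathcal F_\theta=\{\phi(\mathbf X\theta):\ [\phi]\le2L,\ \ \phi'\ge G/2\text{ on }[-1,1]\}\subset\mathbb R^n,$$
and let $D(\theta,\theta')$ be the distance between $\mathcal F_\theta$ and $\mathcal F_{\theta'}$. We claim that $D(\theta,\theta')<R\sigma$ with $R\ge1$ implies
$$\|\theta'-\theta\|_{\theta,R\sigma}\le CR\sigma,\qquad\|\cdot\|_{\theta,\sigma}\le CR\,\|\cdot\|_{\theta',\sigma}. \tag{5.8}$$

Take admissible $\phi_1,\phi_2$ with $|\phi_1(\mathbf X\theta)-\phi_2(\mathbf X\theta')|\le R\sigma$. By (2.1), their derivatives exceed $G/4$ on a fixed neighbourhood of $[-1,1]$. Replace $\phi_l'$ by $\chi\phi_l'+1-\chi$, where $0\le\chi\le1$ is a smooth cutoff supported in that neighbourhood and equal to one on $[-1,1]$. Without changing $\phi_l$ on $[-1,1]$, we obtain $[\phi_l-\mathrm{id}]\le C$ and $\phi_l'\ge c$ everywhere.

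The map $H=\phi_2^{-1}\circ\phi_1$ satisfies $|\mathbf X\theta'-H(\mathbf X\theta)|\le CR\sigma$. By Lemma 1, composition with $H$ multiplies seminorms by at most $C$. Since $H-\mathrm{id}=(\phi_1-\mathrm{id})-(\phi_2-\mathrm{id})\circ H$, we also have $[H-\mathrm{id}]\le C$. Now (5.8) follows from (2.2) and Lemma 2(i).

For a small constant $c_0$, let $\Theta$ be a maximal subset of the sphere such that $\|\theta'-\theta\|_{\theta,\sigma}\ge c_0\sigma$ for all ordered pairs of distinct elements. It is finite, because these norms are at most $\sqrt{n+\sigma^2}\,|\cdot|$. By maximality and Lemma 2, some $\bar\theta\in\Theta$ satisfies $\|\bar\theta-\theta^*\|_{\theta^*,\sigma}\le2c_0\sigma$. By Lemma 4, the vector $\mathbf EY$ is then within $\sigma$ of $\mathcal F_{\bar\theta}$.

By (5.8), the points $\theta\in\Theta$ with $D(\theta,\bar\theta)<R\sigma$ lie in a ball of radius $CR\sigma$ for the norm $\|\cdot\|_{\bar\theta,\sigma}$. They are also $c\sigma/R$-separated in that norm. So there are at most $CR^{2d}$ of them.

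For each pair in $\Theta$ with $D>0$, separate the two convex sets by a hyperplane at distance $D/2$ from both. The winner is the element on whose side $Y$ falls. Ties, and pairs with $D=0$, are decided by a fixed rule. If $D(\theta,\bar\theta)\ge4\sigma$, then $\theta$ beats $\bar\theta$ with probability at most $\exp(-D(\theta,\bar\theta)^2/(32\sigma^2))$.

Let $\tilde\theta$ minimize over $\Theta$ the criterion
$$T(\theta)=\max\{D(\theta,\theta'):\ \theta'\text{ beats }\theta\},\qquad\max\emptyset=0.$$
If $\tilde\theta\ne\bar\theta$, one of them beats the other, so in all cases $D(\tilde\theta,\bar\theta)\le T(\bar\theta)$. Summing over dyadic $R$ shows that $T(\bar\theta)<C\sigma z$ with probability at least $1-e^{-z^2/2}$. On this event, (5.8) and Lemma 2(ii) give $\|\tilde\theta-\theta^*\|_{\theta^*,\sigma z}\le C\sigma z$. Now (5.7) gives the first assertion, and (2.4) gives the second. ∎

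### 5.4 Proof of Corollary 1

Let $\rho_*$ be the smallest of the values $\rho$ in (b), so that $\rho_*^3\le8\log n/n$. There are at least $c\log n$ such values. We first show that every interval of length $2\rho_*$ contains at most $Cn/\log n$ of the $t_l$.

Let $n_i$ be the number of $l$ with $d|\Lambda_{\rho_*}(X_l-X_i)|^2\le1/2$. Then $p_{il}^\rho\le C/n_i$ for every $\rho\ge\rho_*$. By (3.1) with $w=\theta^*$, the set $\{l:c\rho\le|t_l-t_i|\le\rho\}$ has $p_{i\cdot}^\rho$-weight at least $c$. It therefore has at least $cn_i$ elements. These sets have bounded overlap as $\rho$ varies, so $n_i\le Cn/\log n$. Finally, the part of the unit ball where $x^T\theta^*$ lies in a given interval of length $2\rho_*$ splits into a bounded number of pieces on which $d|\Lambda_{\rho_*}(x-x')|^2\le1/2$. This proves the claim.

Let $S'$ consist of those $i$ with $|g'(t_i)|\ge3G/2$ and $\#\{l:|t_l-t_i|\le r/2\}\ge\nu$. The first condition holds for at least $Gn/(2L)$ indices, and the second fails for at most $5\nu/r$. Hence $|S'|\ge Gn/(4L)$. For large $n$, if $i\in S'$ and $|t_l-t_i|\le\rho_*$, then $l\in S_\nu$.

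Take $v\perp\theta^*$ and any $u$, and put $e_l=X_l^Tv-u(t_l)$. For $|t_l-t_i|\le\rho_*$, Taylor's formula gives
$$(v-u'(t_i)\theta^*)^T(X_l-X_i)=e_l-e_i+R_{il},\qquad R_{il}^2\le\rho_*^3\int_{|t-t_i|\le\rho_*}|u''|^2 .$$
Apply (3.1) at $\rho_*$ and sum over $i\in S'$:
$$cn|v|^2\le C\sum_{l\in S_\nu}e_l^2+C\rho_*^3\frac n{\log n}[u]^2\le C\Big(\sum_{l\in S_\nu}e_l^2+[u]^2\Big).$$
Thus $\omega_{\sigma z}(\theta^*,S_\nu)\le Cz/\sqrt n$. Since $h_0\sqrt\nu\ge cn^{1/4}$, the last assertion of Theorem 1 applies. ∎

### 5.5 Proof of Theorem 4

**Lemma 5.** *Let $v\perp\theta$ be a unit vector, and let $x_0\in\mathbb R^d$, $\gamma>0$, $k>0$ and $M\ge4s$. Suppose that $[-2,2]$ contains $M$ disjoint intervals with the following property: each contains $X_i^T\theta$ for at least $k$ indices $i\in S$ with $(X_i-x_0)^Tv\ge\gamma$, and for at least $k$ indices $i\in S$ with $(X_i-x_0)^Tv\le-\gamma$. Then*
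$$\|v\|_{\theta,S,\lambda}\ge c\gamma\min\{\sqrt{Mk},\lambda M^s\}.$$

*Proof.* Subtracting a constant from $u$, we may take $x_0=0$. Call an interval *crossed* if $u$ takes in it both a value at least $\gamma/2$ and a value at most $-\gamma/2$. Each other interval contributes at least $k\gamma^2/4$ to the sum in (2.2). So we may assume that at least $M/2$ intervals are crossed.

Form $K=\lfloor M/(2s)\rfloor\ge M/(4s)$ blocks of $s$ consecutive crossed intervals. Their convex hulls are disjoint, with lengths $\ell_1,\dots,\ell_K$ of total at most $4$. In each hull $u$ has $s$ distinct zeros, so by Rolle's theorem each of $u,\dots,u^{(s-1)}$ vanishes somewhere in it. Repeated integration gives $\gamma/2\le\ell_j^{s-1/2}\|u^{(s)}\|_2$, the norm being taken over that hull. By convexity,
$$[u]^2\ge\frac{\gamma^2}4\sum_j\ell_j^{1-2s}\ge c\gamma^2K^{2s}.\qquad∎$$

Fix a finite $a/64$-net of $\mathcal C$. Consider the balls $B\subset\mathcal C$ of radius $a/8$ whose centres $x_B$ belong to the net. For such a ball let $\mu=n^{-1}\sum_{X_i\in B}\delta_{X_i}$ and
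$$p_\rho(t)=\rho^{-1}\mu\{x:|x^T\theta-t|\le\rho/2\}.$$
Put $\rho_0=4C_Un^{-1/d}$. For large $n$ and every $\theta$, comparison of volumes gives $p_{\rho_0}\le C$ everywhere, and $p_{\rho_0}(t)\ge c_1>0$ for $|t-x_B^T\theta|\le a/16$.

For $\rho\le\rho_0$, let $E_\rho$ be the set of $\theta$ such that $\|p_\rho-p_{\rho_0}\|_2^2>\delta$ for one of these balls, where $\delta=ac_1^2/256$. Since $E_{\rho_0}$ is empty, the case $\rho\ge n^{-1/d}$ of the theorem follows from the case $\rho=\rho_0$.

*The bound outside $E_\rho$.* Let $x_0$ be the centre of the ball which makes $S$ solid, and let $v\perp\theta$ be a unit vector. Choose balls $B^\pm$ of our family with centres within $a/64$ of $x_0\pm av/2$. They lie inside the ball which makes $S$ solid, and $\pm(x-x_0)^Tv\ge a/4$ on $B^\pm$.

Consider the interval $|t-x_0^T\theta|\le a/32$. By Chebyshev's inequality, the functions $p_\rho$ of both balls are at least $c_1/2$ on a subset of it of measure at least $a/32$. A maximal $2\rho$-separated set of points of this subset gives $M\ge a/(128\rho)$ disjoint intervals of length $\rho$. Lemma 5 with $k=c_1n\rho/2$ yields the required bound. If $M<4s$, then $\rho\ge c$ and the bound follows from $\omega\le1$.

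*The measure of $E_\rho$.* Put $F(w)=\sin(w/2)/(w/2)$. By Plancherel's identity,
$$2\pi\|p_\rho-p_{\rho_0}\|_2^2=\int|\widehat\mu(w\theta)|^2\,|F(\rho w)-F(\rho_0w)|^2\,dw .$$
For $\gamma\le1$ and $|w|\le\gamma/\rho_0$, we have $|F(\rho w)-F(\rho_0w)|\le\gamma F(\rho_0w)$. This range therefore contributes at most $2\pi\gamma^2\|p_{\rho_0}\|_2^2$. For a small constant $\gamma$, this is at most $\pi\delta$ for every $\theta$.

In polar coordinates, the average over $\theta$ of the remaining contribution is at most
$$C\int_{|\xi|>\gamma/\rho_0}|\widehat\mu(\xi)|^2\min\{1,(\rho|\xi|)^{-2}\}\,|\xi|^{1-d}\,d\xi. \tag{5.9}$$
For $R\ge\gamma/\rho_0$, a Gaussian majorant and the separation of the design give
$$\int_{|\xi|\le R}|\widehat\mu|^2\le CR^dn^{-2}\sum_{i,l}e^{-R^2|X_i-X_l|^2/2}\le CR^d/n .$$
Summing over dyadic $R$ bounds (5.9) by
$$\frac Cn\sum_RR\min\{1,(\rho R)^{-2}\}\le\frac C{n\rho}.$$
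Markov's inequality and a union bound over the balls complete the proof. ∎

### 5.6 Proof of Theorem 5

**Lemma 6.** *The following statements hold on the grid.*

*(i) If $q\in\mathbb Z^d$ and $0<|q_\perp|\le1/(4m)$, then $\omega(\theta)\ge c\,m|q_\perp|\,(m|q|)^{-s}$.*

*(ii) Put $C_3=16d/a$. If no nonzero $q\in\mathbb Z^d$ satisfies both $|q_\perp|\le C_3/m$ and $|q^T\theta|\le C_3/(m\rho)$, then $\omega(\theta)\le C(n^{-1/2}+\rho^s)$.*

*Proof.* (i) Let $\Phi$ be smooth and $1$-periodic, with $\Phi(t)=t$ on $[-1/4,1/4]$. At a design point $x$, the number $mq^Tx$ is an integer and $|mq_\perp^Tx|\le1/4$. Hence
$$x^T(mq_\perp)=-\Phi\big(m(q^T\theta)\,x^T\theta\big).$$
After multiplication by a fixed cutoff equal to one on $[-1,1]$, the right side is a function of $x^T\theta$ with seminorm at most $C(m|q|)^s$. Therefore $\|mq_\perp\|_{\theta,S,\sigma}\le C\sigma(m|q|)^s$, which proves (i).

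(ii) Since $\omega\le1$, we may assume that $\rho$ is small. Let $T$ be the linear map which multiplies $\theta$ by $\rho/4$ and $\theta^\perp$ by $a/16$. The lattice $\Gamma=m^{-1}T^{-1}\mathbb Z^d$ has dual lattice $mT\mathbb Z^d$. By hypothesis, every nonzero dual vector has length at least $d$.

The transference theorem of Banaszczyk (1993) states that the covering radius of a lattice in $\mathbb R^d$, multiplied by the length of a shortest nonzero dual vector, is at most $d/2$. So the covering radius of $\Gamma$ is at most $1$. The Voronoi cells of the points of $\Gamma$ in any ball of radius $2$ then cover the concentric unit ball. Consequently, every ellipsoid with half-axis $\rho/2$ along $\theta$ and half-axes $a/8$ across it contains at least $c\rho m^d$ points of $m^{-1}\mathbb Z^d$.

Let $x_0$ be as in Section 5.5, and let $v\perp\theta$ be a unit vector. Centre such ellipsoids at $x_0\pm av/2+2j\rho\theta$ for the integers $j$ with $|2j\rho|\le a/8$. Lemma 5 applies with $M\ge c/\rho$, $k\ge c\rho n$ and $\gamma=a/4$. ∎

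*Part (i) of the theorem.* The upper bound is Theorem 4 with $\rho=n^{-1/d}$. For the lower bound, use (2.4) and Lemma 6(i), with $q$ a coordinate vector and $\theta$ such that $|q_\perp|=1/(4m)$.

*Part (ii).* Suppose that (4.1) holds and $\theta$ is not parallel to an integer vector. Then every $q\ne0$ with $|q_\perp|\le C_3/m$ has $|q|\ge cm^{1/\tau}$, and for large $m$ also $|q^T\theta|\ge|q|/2$. Since $1+1/\tau=d/(2s)$, Lemma 6(ii) applies with $\rho=Cm^{-d/(2s)}$. It gives $\omega(\theta)=O(n^{-1/2})$.

Suppose next that $\theta$ is parallel to an integer vector. The vectors $q_\perp$ then form a lattice, so (4.1) holds. Moreover, $\theta^\perp$ has a basis $k_1,\dots,k_{d-1}$ of integer vectors. For a unit $v\perp\theta$ choose $l$ with $|k_l^Tv|\ge c(\theta)$, and put $w=\lfloor am/(2|k_l|)\rfloor k_l/m$. For every grid point $x$ within $a/2$ of $x_0$, the points $x$ and $x+w$ belong to the design, are counted in $S$, and have the same index. Their residuals in (2.2) differ by $|w^Tv|\ge c$ for large $m$. So the sum in (2.2) is at least $cn$, and again $\omega(\theta)=O(n^{-1/2})$.

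If (4.1) fails, take a sequence of $q$ with $0<|q|^\tau|q_\perp|\to0$, and put $m=\lfloor1/(4|q_\perp|)\rfloor$. By Lemma 6(i),
$$\sqrt n\,\omega(\theta)\ge c\,m^{d/2-s}|q|^{-s}=c\,(m|q|^{-\tau})^{d/2-s}\to\infty .$$

It remains to find the dimension. Let $\mathcal W(\tau)$ be the set of $y\in\mathbb R^{d-1}$ such that $\mathrm{dist}_\infty(py,\mathbb Z^{d-1})<p^{-\tau}$ for infinitely many $p\in\mathbb N$. Jarník (1931) proved that $\mathcal W(\tau)$ has Hausdorff dimension $d/(1+\tau)$ for $\tau>1/(d-1)$. In a chart where $\theta$ is proportional to $(1,y)$, the length $|q_\perp|$ is comparable to $\max_j|q_1y_j-q_{j+1}|$. Hence the exceptional set is contained in $\mathcal W(\tau)$ and contains $\mathcal W(\tau')\setminus\mathbb Q^{d-1}$ for every $\tau'>\tau$. Its dimension is therefore $d/(1+\tau)=d-2s$.

*Part (iii).* Put $R=\epsilon m^{1/\tau}$. There are at least $cR^d$ primitive vectors $q\in[-R,R]^d$ with $q_1\ge R/2$. To each of them attach the ring
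$$\{\theta:\ q^T\theta>0,\ \ 1/(8m)\le|q_\perp|\le1/(4m)\}.$$
The ring has measure at least $c(mR)^{1-d}$. On it, Lemma 6(i) gives $\omega\ge c(mR)^{-s}$, which is at least $Tn^{-1/2}$ if $\epsilon=\epsilon(T)$ is small.

If the rings of $q\ne q'$ meet, the integers $q_1q_j'-q_1'q_j$, $2\le j\le d$, are bounded in absolute value by $H=CR/m$ and are not all zero. Fix $q_1$ and $q_1'$, with greatest common divisor $e$; necessarily $e\le H$. Each of these integers is a multiple of $e$ and so has at most $3H/e$ possible values. Each value arises from at most $5e$ pairs $(q_j,q_j')$. The number of intersecting pairs of rings is therefore at most
$$R^2(15H)^{d-1}=O(R^{d+1}m^{1-d})=o(R^d),$$
because $1/\tau<d-1$. So at least $cR^d$ rings are pairwise disjoint. Their union has measure at least $cRm^{1-d}\ge c_Tn^{-1+1/(2s)}$. ∎
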